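# A NEWTON METHOD FOR $k$-CONVEX INTERPOLATION IN POLYNOMIALLY MANY ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1934, Popoviciu studied which finite data can be interpolated by a $k$-convex function. For $k\ge3$ the signs of the divided differences do not answer this question, and the natural semidefinite formulation can involve doubly exponential numbers. For every fixed $k$, we give a safeguarded Newton method that computes a $k$-convex interpolant to accuracy $\varepsilon$ whenever one exists. In real arithmetic with extraction of polynomial roots, its cost is polynomial in the number of nodes, the logarithm of the mesh ratio, and $\log\log(1/\varepsilon)$. The bound does not depend on the interpolated values, which may be degenerate. It follows that, for fixed $k$, the existence of a $k$-convex interpolant of rational data can be decided exactly with polynomially many rational arithmetic operations and comparisons. Operations are counted at unit cost; no polynomial bound on the bit complexity is claimed.

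**Key words.** shape-preserving interpolation, $k$-convex functions, Newton's method, Gaussian quadrature, conditioning, arithmetic complexity

**AMS subject classifications.** 41A29, 65D15, 65Y20, 90C22

## 1. Introduction

Let $a=t_1<\dots<t_n=b$ be nodes, let $y_1,\dots,y_n$ be real values, and let $2\le k<n$. A function $f:\mathbf R\to\mathbf R$ is *$k$-convex* if $f^{(k-2)}$ exists and is convex. For smooth $f$ this means $f^{(k)}\ge0$. We consider the following problem:

$$\text{find a $k$-convex } f \text{ with } f(t_i)=y_i,\ i=1,\dots,n,\ \text{ or show that none exists.}\tag{1}$$

On $[a,b]$, the $k$-convex functions are the functions $p(x)+\int(x-t)_+^{k-1}d\mu(t)$, where $p$ is a polynomial of degree less than $k$ and $\mu$ is a finite nonnegative measure. Put $N=n-k$, and introduce the divided differences and B-splines

$$d_i=[t_i,\dots,t_{i+k}]\,y,\qquad B_i(t)=[t_i,\dots,t_{i+k}]\,(\cdot-t)_+^{k-1}.$$

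Then (1) becomes the moment problem

$$\int B_i\,d\mu=d_i,\quad i=1,\dots,N,\qquad\mu\ge0.\tag{2}$$

We write $K$ for the convex cone of all $d\in\mathbf R^N$ for which (2) is solvable.

The variational theory of shape-preserving interpolation, begun by Micchelli et al. [13], presupposes that (2) is solvable and selects a solution of least norm. For $k=2$, Irvine, Marin, and Smith [9] proposed a Newton method for this purpose. Dontchev, Qi, Qi, and Yin [7] proved its local quadratic convergence when all $d_i\ne0$. They also found that a damped version slows down as some $d_i$ approaches zero, and they ended their paper by suggesting that a notion of conditioning is involved.

For $k=2$ the cone $K$ is the nonnegative orthant, so solvability, at least, is easy to check. For $k\ge3$ conditioning already affects the question of solvability, which goes back to Popoviciu [19]; see also Pinkus and Wulbert [18]. Cibulka, Matoušek, and Paták [6] studied its complexity for $k=3$. They found arbitrarily large data sets that have no interpolant although every proper subset has one. They also reduced the question to a semidefinite program and gave instances in which all feasible points of that program are doubly exponentially large. This is a known obstacle to deciding semidefinite feasibility [17], and methods with cost polynomial in $\log(1/\varepsilon)$ do not overcome it. To our knowledge, no polynomial bound on the number of arithmetic operations needed to decide (1) was known for any $k\ge3$.

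In this paper we obtain such a bound for every fixed $k$, by a method whose cost does not depend on the position of $d$ relative to the boundary of $K$. An *operation* is an arithmetic operation on real numbers or a comparison. In Theorem 1.1 we also allow the computation of the real zeros of a polynomial of degree $\nu$, counted as $\nu$ operations. Unless stated otherwise, $\|\cdot\|$ is the maximum norm of a vector, or of the coefficient vector of a polynomial.

**THEOREM 1.1.** *Fix $k\ge3$. Let $h=\min_i(t_{i+1}-t_i)/(b-a)$ and $0<\varepsilon<1/4$. There is an algorithm which, after a number of operations polynomial in $n$, $\log(1/h)$, and $\log\log(1/\varepsilon)$, either reports correctly that the data have no $k$-convex interpolant or returns a $k$-convex spline*

$$g(x)=p(x)+\sum_{j=1}^{\lceil N/2\rceil}w_j(x-x_j)_+^{k-1},\qquad w_j\ge0,\quad\deg p<k,$$

*with $|g(t_i)-y_i|\le\varepsilon\|y\|$ for all $i$. If the data have a $k$-convex interpolant, then $\max_{[a,b]}|g-f|\le\varepsilon\|y\|$ for some $k$-convex interpolant $f$.*

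**THEOREM 1.2.** *Fix $k\ge3$. For rational nodes and values of total bit length $L$, the existence of a $k$-convex interpolant can be decided exactly with a number of additions, subtractions, multiplications, divisions, and comparisons of rational numbers that is polynomial in $L$.*

The proofs rest on a representation of $d$ by a measure with $N/2$ atoms, described in section 2. This measure splits into blocks that can be computed one after another. In section 3 we show that on each block a suitable convex merit function satisfies a linear error bound, however small the weights are and however closely the atoms cluster. A Newton step then converges quadratically, except near at most $N/2$ critical levels of the error. In section 4 we cross these levels by convex minimization and assemble the blocks. Section 5 proves Theorem 1.2.

We use the following known results.

**(F1)** For Boolean combinations of polynomial inequalities of bounded degree in a bounded number of variables, one can eliminate quantifiers, find a solution, or find a minimizer of a linear function (when these exist) in a number of operations polynomial in the length of the formula [2, Chapter 11].

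**(F2)** Consider a first-order formula over the reals with integer coefficients and a bounded number of quantifier blocks. Suppose that the numbers of variables and polynomials, the degrees, and the bit lengths are at most $s$. Then it has a quantifier-free equivalent whose polynomials have integer coefficients, with degrees and bit lengths at most $2^{\mathrm{poly}(s)}$ [2, Theorem 14.16].

**(F3)** The ellipsoid method minimizes a convex function with Lipschitz constant $\lambda$ over a Euclidean ball of radius $R$ in $\mathbf R^\nu$, to within $\eta$, in $O(\nu^2\log(2+\lambda R/\eta))$ steps. Each step needs one value, one subgradient, and $O(\nu^2)$ operations [14].

**(F4)** Suppose two monic polynomials of degree $\nu$ have norms at most $R$ and differ by at most $\eta$ in norm. Then their zeros can be paired at distances at most $8\nu R\eta^{1/\nu}$ [16, Appendix A].

Several ingredients have a history. The existence and extremal properties of representations with few atoms belong to the Markov–Krein theory [10], developed for splines by Micchelli and Pinkus [12]; see also [18]. We prove the versions that we need. The connection between spline determinants and volumes of interlacing patterns is known; see, e.g., [15]. Newton's method with continuation was applied to generalized Gaussian quadrature in [11]. The idea of deciding an inequality by combining quadratic convergence with an algebraic separation bound appears in [21, 1, 8].

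## 2. Gaussian rules

From now on $k\ge3$ is fixed, and the nodes lie in $[0,1]$ with gaps at least $h$, where $h\le1/2$. A quantity is *moderate* if its modulus is at most $h^{-q(n)}$ for a polynomial $q$ depending only on $k$. The letters $C,C_0,C_1,\dots$ denote bounds of this form, and $C$ may change from line to line. In particular, $2^{\mathrm{poly}(n)}$ is moderate, and $\log C$ is polynomial in $n$ and $\log(1/h)$.

Let $\mathcal S=\mathrm{span}\{B_i\}$. This is the space of splines of degree less than $k$ with simple knots $t_i$ that vanish outside $[t_1,t_n]$. By the de Boor–Fix formula [5], the coefficient of $B_i$ in $s\in\mathcal S$ is bounded by $C$ times the maximum of $|s|$ on any one knot interval in the support of $B_i$.

Put $I=[t_2,t_{n-1}]$. Only $B_1$ is nonzero on $[t_1,t_2]$, and only $B_N$ on $[t_{n-1},t_n]$. Hence it suffices in (2) to consider measures on $I$. Since $\sum_iB_i\ge1/C$ on $I$, such a solution has mass at most $C\|d\|$. By Carathéodory's theorem $N$ atoms suffice, and $K$ is closed. Also $\mathbf 1=(1,\dots,1)\in\operatorname{int}K$, because $\int B_i\,dt=1/k$ and a nonzero nonnegative spline has a positive integral.

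Our first lemma is a quantitative Schoenberg–Whitney theorem. For $\tau_1<\dots<\tau_n$ and $z_1<\dots<z_N$ in $[0,1]$, let $D(\tau;z)$ be the determinant with rows

$$\big(1,\tau_i,\dots,\tau_i^{k-1},(\tau_i-z_1)_+^{k-1},\dots,(\tau_i-z_N)_+^{k-1}\big).$$

Put $z_j=-\infty$ for $j<1$ and $z_j=+\infty$ for $j>N$, and define

$$J_{l,i}=[\tau_i,\tau_{i+l}]\cap[z_{i+l-k},z_i],\qquad1\le l<k,\quad1\le i\le n-l.$$

With $j=i+l-k$, the length of this interval is

$$|J_{l,i}|=\big(\min\{\tau_{i+l}-\tau_i,\ z_i-z_j,\ z_i-\tau_i,\ \tau_{j+k}-z_j\}\big)_+.\tag{3}$$

We call the numbers $z_i-\tau_i$ and $\tau_{i+k}-z_i$, $1\le i\le N$, the *margins*.

**LEMMA 2.1.** *There is $c\ge1$, depending only on $k$ and $n$, such that*

$$c\,(2n+1)^{-kn}\prod_{l,i}|J_{l,i}|\le D(\tau;z)\le c\prod_{l,i}|J_{l,i}|.\tag{4}$$

*If the gaps of $\tau$ and all margins are at least $\eta>0$, then the B-splines with knots $\tau$ satisfy*

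$$\det[B_i(z_j)]\ge\Big(\frac{\eta}{2n+1}\Big)^{kn}\prod_{i>j}(z_i-z_j).\tag{5}$$

*Proof.* Subtract consecutive rows in $D$, expand along the first column, and write each difference as the integral of a derivative. This expresses $D$ as $(k-1)!\,(k-1)^N$ times the integral, over $u_i\in[\tau_i,\tau_{i+1}]$, of the analogous determinant of one degree less at the points $u_i$. In degree zero the determinant is $1$ if the points interlace with $z$, and $0$ otherwise. Thus $D$ is $c$ times the volume of the set of arrays $(u^l_i)$, $1\le l<k$, satisfying

$$u^{l-1}_i\le u^l_i\le u^{l-1}_{i+1}\quad(1\le l\le k),\qquad u^0=\tau,\quad u^k=z.$$

These inequalities force $u^l_i\in J_{l,i}$, which gives the upper bound.

For the lower bound we may assume that all $J_{l,i}$ are nonempty. Both endpoints of $J_{l,i}$ are nondecreasing along the moves $(l-1,i)\to(l,i)\to(l-1,i+1)$, and each move increases $2i+l$ by one. Hence all the inequalities hold if the relative position of $u^l_i$ in $J_{l,i}$ lies between $(2i+l)/(2n+1)$ and $(2i+l+1)/(2n+1)$. This proves (4).

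Replacing the last $N$ rows of $D$ by $k$th divided differences multiplies $D$ by a number at least $1$. The result is $\det[B_i(z_j)]$ times the Vandermonde determinant of $\tau_1,\dots,\tau_k$, which is at most $1$. So $\det[B_i(z_j)]\ge D$. By (3), $|J_{l,i}|\ge\eta\min\{1,z_i-z_j\}$, and each pair $(i,j)$ occurs at most once. This gives (5). $\square$

Let $N=2m$. A *rule* is a measure $\sum_{j=1}^mw_j\delta_{x_j}$ with

$$w_j>0,\qquad x_1<\dots<x_m,\qquad t_{2j}<x_j<t_{2j-1+k}.\tag{6}$$

A *weak rule* satisfies (6) with nonstrict inequalities. The distance between two rules is the maximum norm of the difference of their parameters $(w,x)$.

**PROPOSITION 2.2.** *Every $d\in K$ is the moment vector of a weak rule, which is unique as a measure. The map $(t,w,x)\mapsto(t,d)$ is a homeomorphism from the set defined by (6) onto the set where $d\in\operatorname{int}K$, and the latter set is open.*

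*Proof.* Let two weak rules have the same moments, and let $x_j,x_j'$ be their $j$th atoms. If these differ, then $B_{2j-1}$ is positive at the smaller one and $B_{2j}$ at the larger one. If they coincide, one of these two B-splines is positive there. Thus the distinct atoms can be assigned to distinct B-splines that are positive at them.

Since the supports have increasing endpoints, the assignment can be made order preserving. A minor of a B-spline collocation matrix with positive diagonal is positive [4]. So the vectors $(B_i(x))_i$ at the distinct atoms are linearly independent, and the two measures coincide.

For a rule, take $z_{2j-1}=x_j$ and $z_{2j}\downarrow x_j$ in (5). This shows that the Jacobian of $(w,x)\mapsto d$ is nonsingular. The map in the statement is therefore an injective local diffeomorphism. In particular, for fixed nodes the moment vectors of rules form a nonempty open subset of $\operatorname{int}K$.

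We show that this subset is also closed in $\operatorname{int}K$. We use the fact that $2l+1$ consecutive B-splines have a nonzero nonnegative combination vanishing at any $l$ given points. Indeed, their convolutions with a Gaussian form a Chebyshev system, for which this is classical [10, Chapter I]; normalize the coefficients and let the variance tend to zero.

A limit $d$ of moment vectors of rules is represented by a weak rule, since the masses are bounded. Suppose that this weak rule is not a rule. If it has fewer than $m$ support points, apply the fact to $B_1,\dots,B_{2m-1}$. If $x_j=t_{2j-1+k}$, apply it to $B_1,\dots,B_{2j-1}$ and $x_1,\dots,x_{j-1}$. If $x_j=t_{2j}$, apply it to $B_{2j},\dots,B_{2m}$ and $x_{j+1},\dots,x_m$. In each case we obtain $\lambda\ne0$ with $\sum\lambda_iB_i\ge0$ and $\lambda^Td=0$, so that $d\notin\operatorname{int}K$.

Hence every point of $\operatorname{int}K$ has a rule. Passing to limits gives a weak rule for every point of $K$. $\square$

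## 3. Local quadratic convergence

We call a rule *unbroken* if

$$x_j\ge t_{2j+1}-h/8\quad(j<m),\qquad x_j\le t_{2j-2+k}+h/8\quad(j>1).\tag{7}$$

In this section we assume that $m\ge2k^2$, that $\|d\|\le3$, and that $d$ is the moment vector of an unknown unbroken rule

$$\mu^*=\sum_{j=1}^mw_j\delta_{\xi_j}.$$

We assume no lower bound on the weights, on the distances between the $\xi_j$, or on the two margins $t_{k+1}-\xi_1$ and $\xi_m-t_{2m}$.

These two margins need special treatment. Let $\theta_i=t_i$, except that

$$\theta_{k+1}=\tfrac12(t_{k+1}+t_{k+2}),\qquad\theta_{2m}=\tfrac12(t_{2m-1}+t_{2m}).$$

By (6) and (7),

$$\theta_{2j}+3h/8\le\xi_j\le\theta_{2j-1+k}-3h/8,\qquad j=1,\dots,m.\tag{8}$$

Let $B'_1,\dots,B'_{2m}$ be the B-splines with knots $\theta$, and let $\mathcal S'$ be their span. Let $B^0_1,\dots,B^0_{2m-2}$ be the B-splines with knots $t_i$, $i\ne k+1,2m$, and let $\mathcal S^0$ be their span. Then $\mathcal S^0\subset\mathcal S'$ and

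$$\mathcal S=\mathcal S^0\oplus\mathrm{span}\{B_1,B_{2m}\}.$$

The corresponding change of basis is moderate: one subtracts multiples of $B_1$ and $B_{2m}$ to remove the jumps of the $(k-1)$st derivative at $t_{k+1}$ and $t_{2m}$. The numbers $d_i^0=\int B_i^0d\mu^*$ can be computed from $d$.

Let $\mathcal M$ be the set of finitely supported nonnegative measures on $I$ that satisfy the first and last equations in (2) exactly. Let $\ell_1,\dots,\ell_k$ be the Lagrange polynomials for $t_1,\dots,t_k$, and let $\kappa(x)=(-1)^{n-i}$ on $(t_i,t_{i+1})$. Put

$$T(x,t)=(x-t)_+^{k-1}-\sum_{i=1}^k\ell_i(x)(t_i-t)_+^{k-1},\qquad\psi(t)=\int_{t_1}^{t_n}\kappa(x)T(x,t)\,dx.$$

For $\mu\in\mathcal M$ we define the residual, the merit function, and the error by

$$r(\mu)=\max_i\Big|\int B_i^0d\mu-d_i^0\Big|,\qquad F(\mu)=\int\psi\,d\mu+A\,r(\mu),\qquad e(\mu)=F(\mu)-F(\mu^*).$$

The constant $A$ is fixed by the next lemma, which is the basic error bound.

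**LEMMA 3.1.** *There is a moderate $A$ such that every $\mu\in\mathcal M$ satisfies $e(\mu)\ge0$ and*

$$\Big|\int P\,d(\mu-\mu^*)\Big|\le C\|P\|\,e(\mu)\quad\text{for all polynomials $P$ of degree at most } 2m.\tag{9}$$

*Proof.* Put $z_{2j-1}=\xi_j$ and $z_{2j}=\xi_j+\delta$. Choose $\delta\in(0,h/2)$ so small that $z$ is increasing and no interval $(\xi_j,\xi_j+\delta)$ contains an atom of $\mu$. With respect to the nodes $\mathbf t=(t_i)$, all margins are positive. By (6) and (7) they are at least $h/2$, except possibly $t_{k+1}-z_1$ and $z_{2m}-t_{2m}$.

By Lemma 2.1, $D(\mathbf t;z)>0$. Let $L_1,\dots,L_n$ be the Lagrange functions for interpolation at $\mathbf t$ from the span of $1,x,\dots,x^{k-1}$ and the functions $(x-z_j)_+^{k-1}$. Fix $x\in(t_1,t_n)$, not a node, and let

$$\sigma(t)=(x-t)_+^{k-1}-\sum_{i=1}^nL_i(x)(t_i-t)_+^{k-1}.$$

This function vanishes at the $z_j$ and outside $[t_1,t_n]$. Hence $s=T(x,\cdot)-\sigma$ belongs to $\mathcal S$.

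The product $\sigma(t)D(\mathbf t;z)$ is the determinant obtained by bordering $D(\mathbf t;z)$ with a row for $x$ and a column for $t$. Sorting the rows contributes the sign $\kappa(x)$. If $t$ is outside all the intervals $[\xi_j,\xi_j+\delta]$, sorting the columns is an even permutation. Since the sorted determinant is nonnegative by (4),

$$\kappa(x)\sigma\ge0\ \text{ on }\operatorname{supp}\mu,\qquad\sigma=0\ \text{ on }\operatorname{supp}\mu^*.\tag{10}$$

Next we bound $L_i(x)$ for $k+1<i<2m$. By Cramer's rule, $|L_i(x)|=D(\mathbf t';z)/D(\mathbf t;z)$, where $\mathbf t'$ is obtained by replacing $t_i$ by $x$ and sorting. The sequence $\mathbf t'$ still contains the first $k+1$ and the last $k+1$ nodes. Therefore $t'_{k+1}\le t_{k+1}$ and $t'_{2m}\ge t_{2m}$, so the two exceptional margins do not increase.

Now compare the factors (3) for $\mathbf t'$ and $\mathbf t$. If the minimum for $\mathbf t$ is attained at a difference of two $z$'s or at an exceptional margin, their ratio is at most $1$. Otherwise the factor for $\mathbf t$ is at least $h/2$, and the ratio is at most $2/h$. Thus (4) gives $|L_i(x)|\le C$.

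It follows that on $[t_{k+1},t_{2m}]$ the spline $s$ is the sum of a function bounded by $C$ and a polynomial of degree less than $k$. The $k$ points $\xi_k,\xi_{2k},\dots,\xi_{k^2}$ lie in this interval and are at least $h$ apart. At these points $s=T(x,\cdot)$ is moderate. Hence $|s|\le C$ on the whole interval, and the coefficients of $B_2,\dots,B_{2m-1}$ in $s$ are moderate.

Let $g(x)=\int T(x,t)\,d(\mu-\mu^*)(t)$. Since $\mu-\mu^*$ annihilates $B_1$ and $B_{2m}$, (10) gives

$$\kappa(x)g(x)\ge\kappa(x)\int s\,d(\mu-\mu^*)\ge-C_0r(\mu).$$

So $|g|\le\kappa g+2C_0r(\mu)$. With $A=2C_0$ we obtain $\int_{t_1}^{t_n}|g|\,dx\le e(\mu)$.

Finally, extend $P|_I$ to a function $\varphi\in W^{k,\infty}(\mathbf R)$ supported in $[t_1,t_n]$, with $|\varphi^{(k)}|\le C\|P\|$. Integration by parts gives

$$\int\varphi^{(k)}g\,dx=(-1)^k(k-1)!\int P\,d(\mu-\mu^*),$$

and (9) follows. $\square$

Call a function *tame* if it belongs to $W^{k-1,\infty}[0,1]$ and to $W^{k,\infty}$ on every subinterval free of the points $\theta_i$, with moderate norms. The functions $B_i'$, $B_i^0$, and $\psi$ are tame.

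**LEMMA 3.2.** *Let $x_1<\dots<x_m$ satisfy $|x_j-\xi_j|\le h/8$, and let $\omega$ be the monic polynomial of degree $l\ge1$ whose zeros are $l$ of these points. Let $H\varphi$ be the polynomial of degree less than $2l$ that matches $\varphi$ and $\varphi'$ at the zeros of $\omega$.*

(i) *If $\varphi$ is tame, then $\|H\varphi\|\le C$ and $|\varphi-H\varphi|\le C\omega^2$ on $[0,1]$.*

(ii) *The $2m\times2l$ matrix $W$ whose rows are the coefficient vectors of the $HB_i'$ has full column rank, and its pseudoinverse $W^+$ has moderate norm.*

*Proof.* (i) By Newton's interpolation formula and its remainder, it suffices to bound the divided differences of $\varphi$ on subsequences of $x_1,x_1,\dots,x_m,x_m$ with one further point inserted. At the cost of a factor $(8/h)^{2m}$, the recurrence for divided differences reduces this to subsequences of diameter less than $h/4$.

Let $z$ lie in the convex hull of such a subsequence. By (8), each $x_j$ in it satisfies $\theta_{2j}<z<\theta_{2j-1+k}$. This holds for at most $k/2$ indices $j$, and for at most $(k-1)/2$ indices if $z$ is one of the $\theta_i$. So the divided difference has order at most $k$, and order at most $k-1$ if the hull contains some $\theta_i$. In both cases it is moderate.

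(ii) For $l=m$, apply (5) to the knots $\theta$ with $\eta=h/4$, divide by the Vandermonde determinant, and let the points coalesce in pairs. This gives $\det W\ge1/C$. The entries of $W$ are moderate by (i), and hence so are those of $W^{-1}$.

Thus every polynomial $P$ of degree less than $2m$ shares its values and first derivatives at all $x_j$ with a spline in $\mathcal S'$ whose coefficients are at most $C\|P\|$. For general $l$, apply this to polynomials of degree less than $2l$. It shows that $W^T$ has a right inverse of moderate norm. $\square$

We next express $F$ in terms of local moments. Let $\omega$ be a monic polynomial of degree at most $m$ with real zeros. For $k+1\le i<2m$, these zeros divide $(t_i,t_{i+1})$ into at most $m+1$ subintervals. Cut $I$ at the midpoint of a longest one. The cuts partition $I$ into fewer than $n$ intervals $I_b$.

Each cut is at distance at least $h/(2m+2)$ from the nodes and from the zeros of $\omega$. Smooth the indicator function of $I_b$ within distance $h/(4m+4)$ of the cuts. This gives a function $\chi_b$ of moderate $W^{k,\infty}$ norm such that

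$$|1_{I_b}-\chi_b|\le C\omega^2\quad\text{on } I.\tag{11}$$

Let $\Phi_b$ consist of $\psi$ and those $B_i^0$ that do not vanish identically on $I_b$. Its size is bounded in terms of $k$. For a measure $\mu$ put

$$M_b(\mu)=\Big(\int_{I_b}\varphi\,d\mu\Big)_{\varphi\in\Phi_b},\qquad M(\mu)=(M_b(\mu))_b.$$

Let $\mathcal C_b$ be the set of vectors $(\int\varphi\,d\mu)_{\varphi\in\Phi_b}$ obtained from nonnegative measures on the closure of $I_b$. For the first interval we require in addition that $\int B_1d\mu=d_1$, and for the last that $\int B_{2m}d\mu=d_{2m}$.

Each $\mathcal C_b$ is nonempty and convex, and it is closed because $\sum_iB_i^0>0$ on $I$. By Carathéodory's theorem it is described by a formula of bounded size. So (F1) lets us project onto $\mathcal C_b$, and find a measure representing the projection, in $O(1)$ operations. Define

$$G(M)=\sum_bM_{b,\psi}+A\max_i\Big|\sum_bM_{b,B_i^0}-d_i^0\Big|+n(1+A)\max_b\operatorname{dist}(M_b,\mathcal C_b),$$

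where distances are Euclidean and absent coordinates are zero.

The function $G$ is convex, has a moderate Lipschitz constant, and satisfies $G(M(\mu))=F(\mu)$ for $\mu\in\mathcal M$. Conversely, given $M$, project each $M_b$ onto $\mathcal C_b$ and add the representing measures. The last term of $G$ covers the resulting change in the first two. Hence

$$\text{from any $M$ we can compute $\mu'\in\mathcal M$ with $O(n)$ atoms and } F(\mu')\le G(M).\tag{12}$$

We can now define the *Newton step of order $l$*, $1\le l\le m$, from a measure $\mu\in\mathcal M$ with at least $l$ atoms. Let $\omega$ be the monic polynomial of degree $l$ that is orthogonal in $L^2(\mu)$ to all polynomials of lower degree. Its zeros are simple and lie in $I$. Form $H$, $W$, and $G$ for this $\omega$.

Let $\Pi$ be the set of $v\in\mathbf R^{2m}$ with $\|v\|\le C$ for which the functional $B_i'\mapsto v_i$ on $\mathcal S'$ takes the value $d_i^0$ at each $B_i^0$. It is a compact subset of a two-dimensional plane. We choose $C$ so that it contains $v^*=(\int B_i'd\mu^*)_i$. Identifying polynomials with their coefficient vectors, set

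$$\widehat M(v)_{b,\varphi}=H(\varphi\chi_b)^TW^+v.$$

The step minimizes $G(\widehat M(v))$ over $\Pi$ and then applies (12).

Here $W^+v$ solves, in the least squares sense, the moment equations linearized at the $l$-point Gaussian quadrature of $\mu$. The search over $\Pi$ replaces the two equations that may be nearly singular. With one extra variable for each maximum in $G$, this search has four variables and $O(n)$ constraints of bounded size. After eliminating the quantifiers in each constraint separately, (F1) solves it in $\mathrm{poly}(n)$ operations.

Let $p_0,\dots,p_m$ be the monic orthogonal polynomials of $\mu^*$, so that $p_m(t)=\prod_j(t-\xi_j)$. Put $\gamma_l=\int p_l^2d\mu^*$. Comparing $p_l$ with $tp_{l-1}$ shows that

$$\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{m-1}>\gamma_m=0.$$

These numbers are the critical levels mentioned in the introduction. Since $\|p_l\|\le2^m$, expansion in the $p_l$ gives

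$$\gamma_{l-1}\|P\|^2\le C\int P^2d\mu^*\qquad\text{if }\deg P<l\le m.\tag{13}$$

**THEOREM 3.3.** *There is a moderate $C_1$ with the following property. If $\mu\in\mathcal M$, $1\le l\le m$, and $\max\{e(\mu),\gamma_l\}\le\gamma_{l-1}/C_1$, then the Newton step of order $l$ is well defined, and its result $\mu'$ satisfies*

$$e(\mu')\le C_1\big(\gamma_l+e(\mu)^2/\gamma_{l-1}\big).$$

*Proof.* Write $e=e(\mu)$. If $C_1$ is large enough, (9) and (13) give $\int P^2d\mu>0$ for all $P\ne0$ of degree less than $l$. Thus $\mu$ has at least $l$ atoms.

Let $\Delta=\omega-p_l$. By the two orthogonality relations, (9), and (13),

$$\int\Delta^2d\mu^*=\int\omega\Delta\,d(\mu^*-\mu)\le Ce\|\Delta\|\le Ce\Big(\frac1{\gamma_{l-1}}\int\Delta^2d\mu^*\Big)^{1/2}.$$

Consequently

$$E:=\int\omega^2d\mu^*=\gamma_l+\int\Delta^2d\mu^*\le\gamma_l+Ce^2/\gamma_{l-1}.\tag{14}$$

Divide $p_m$ by $\omega$, so that $p_m=Q\omega+P$ with $\deg P<l$ and $\|Q\|\le C$. Since $p_m$ vanishes on the support of $\mu^*$, we have $\int P^2d\mu^*\le CE$. Hence $\|P\|^2\le C/C_1$ by (13) and (14), with $C$ independent of $C_1$.

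For a sufficiently large moderate $C_1$, (F4) applied to $p_m$ and $Q\omega$ pairs the zeros of $\omega$ with distinct $\xi_j$ at distances at most $h/16$. Complete these zeros by the unpaired $\xi_j$, slightly perturbed if necessary, and sort them. The resulting points satisfy the hypothesis of Lemma 3.2.

Let $c=(\int t^id\mu^*)_{0\le i<2l}$. By Lemma 3.2(i), $|\int\varphi\,d\mu^*-(H\varphi)^Tc|\le CE$ for every tame $\varphi$. Taking $\varphi=B_i'$ gives $\|v^*-Wc\|\le CE$, and so $\|W^+v^*-c\|\le CE$ by Lemma 3.2(ii). Applying the same estimate to the tame functions $\varphi\chi_b$, $\varphi\in\Phi_b$, and using (11), we obtain

$$\|\widehat M(v^*)-M(\mu^*)\|\le CE.$$

Therefore $F(\mu')\le G(\widehat M(v^*))\le F(\mu^*)+CE$, and (14) completes the proof. $\square$

## 4. Global convergence

We keep the assumptions of section 3 until Proposition 4.3. Near a critical level the Newton step may make no progress, so we add a safeguard.

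**LEMMA 4.1.** *Let $0<\eta<1/4$, and let $\mu\in\mathcal M$ have $O(n)$ atoms and satisfy $\eta\le e(\mu)\le C$. In $\mathrm{poly}(n,\log(1/h),\log\log(1/\eta))$ operations we can compute $\mu'\in\mathcal M$ with $O(n)$ atoms and $e(\mu')\le\frac34e(\mu)$.*

*Proof.* Write $e=e(\mu)$. If $\mu$ has more than $m$ atoms, let $\omega$ be its monic orthogonal polynomial of degree $m$. Otherwise let $\omega$ be the monic polynomial whose zeros are the atoms. In both cases (9) gives

$$\int\omega^2d\mu\le\int p_m^2d\mu\le Ce,\qquad\int\omega^2d\mu^*\le Ce.$$

Form $G$ for this $\omega$. For $\varphi\in\Phi_b$, Lemma 3.2(i) with $x_j=\xi_j$ and $l=m$ gives a polynomial $P$ of degree less than $2m$ with $\|P\|\le C$ and $|\varphi\chi_b-P|\le Cp_m^2$. Together with (9) and (11), this yields

$$\|M(\mu)-M(\mu^*)\|_2\le C_2e.\tag{15}$$

For $\rho>0$, use (F3) to minimize $G$, to within $\rho/2$, over the ball with center $M(\mu)$ and radius $C_2\rho$. This takes $\mathrm{poly}(n,\log(1/h))$ operations, whatever $\rho$ is. Call $\rho$ *successful* if the value found is at most $F(\mu)-\rho/2$. By (15) and convexity, every $\rho\le e$ is successful. By (12) and Lemma 3.1, no $\rho>2e$ is successful.

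Start with the successful value $\rho_-=\eta$ and a moderate unsuccessful value $\rho_+$. Repeatedly test $\sqrt{\rho_-\rho_+}$ and replace the appropriate endpoint. After $O(\log\log(C/\eta))$ tests we have $\rho_+\le2\rho_-$. Since $e<\rho_+$, the point found for $\rho_-$ lowers $G$ by at least $\rho_-/2\ge e/4$. Now apply (12). $\square$

**ALGORITHM 4.2** (one block).

(S.0) Let $\mu$ be the element of $\mathcal M$ supported on $\{t_2,t_{n-1}\}$.

(S.1) Compute the step of Lemma 4.1 from $\mu$, unless its first test $\rho=\eta$ is unsuccessful.

(S.2) Compute those Newton steps of orders $1,\dots,m$ from $\mu$ that are defined.

(S.3) Among $\mu$ and these measures, keep one with the least value of $F$. Return to (S.1).

**PROPOSITION 4.3.** *Let $m\ge1$, let $\|d\|\le3$, and let $d$ be the moment vector of an unbroken rule $\mu^*$. For $0<\eta<1/4$, the power moments of $\mu^*$ of orders less than $2m$ can be computed to within $\eta$ in $\mathrm{poly}(n,\log(1/h),\log\log(1/\eta))$ operations.*

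*Proof.* If $m<2k^2$, then (F1) finds $\mu^*$ exactly. Otherwise we run Algorithm 4.2. By (9), after replacing $\eta$ by $\eta/C$, it suffices to reach $e\le\eta$. Initially $e\le C\gamma_0$, and $\gamma_0\le C$. So $O(\log C)$ iterations give $e\le\max\{\eta,2C_1\gamma_0\}$.

Suppose that $\eta<e\le2C_1\gamma_{l-1}$. By Lemma 4.1, after $O(\log C_1)$ iterations either $e\le\eta$ or

$$q:=2C_1e/\gamma_{l-1}\le1/2.$$

From then on Theorem 3.3 applies as long as $e>2C_1\gamma_l$. Each iteration either achieves $e\le2C_1\gamma_l$ or replaces $q$ by at most $q^2$. Hence $O(\log\log(C/\eta))$ further iterations give $e\le\max\{\eta,2C_1\gamma_l\}$.

Since $\gamma_m=0$, we may stop after $O(m(\log C+\log\log(1/\eta)))$ iterations. This bound does not involve the unknown numbers $\gamma_l$. $\square$

We now drop the assumptions of section 3. Errors can grow greatly from one block to the next, but Proposition 4.3 makes very high accuracy affordable, so crude estimates suffice. Call a rule *$\rho$-separated* if all inequalities in (6) hold with slack at least $\rho$ and all $w_j\le1/\rho$.

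**LEMMA 4.4.** *There is an integer $\Lambda=2^{\mathrm{poly}(n)}$ such that the following statements hold whenever $0<\rho\le1/2$, the gaps between the nodes are at least $\rho$, and $\eta=\rho^\Lambda$.*

(a) *If $d\in K$, $\|d\|\le1$, and $\rho\le\alpha\le1$, then the rule of $d+\alpha\mathbf 1$ is $\eta$-separated.*

(b) *Every vector within $\eta$ of the moment vector of a $\rho$-separated rule is the moment vector of a rule at distance at most $\rho$ from it. The same holds for the vectors of power moments of orders less than $2m$.*

(c) *If $d\in K$, $\|d\|\le1$, and the moments of a rule $\mu$ are within $\eta$ of $d$, then the weak rule $\mu_d$ of $d$ satisfies $|\int(x-t)_+^{k-1}d(\mu-\mu_d)(t)|\le\rho$ for all $x\in[0,1]$.*

*Proof.* Fix $\rho$. The admissible nodes, data, and separated rules form compact sets. Hence (a) and (b) hold for some $\eta>0$ by Proposition 2.2. For power moments we use instead that their Jacobian is a nonsingular confluent Vandermonde matrix with scaled columns. If (c) failed for every $\eta>0$, passing to a limit would give two different weak rules with equal moments.

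Let $\eta(\rho)>0$ be the supremum of the $\eta\le1$ for which all three statements hold. They then hold for all positive $\eta<\eta(\rho)$, and $\eta(\rho)$ is nondecreasing in $\rho$.

The statements can be written as a formula in $(\rho,\eta)$ to which (F2) applies with $s=\mathrm{poly}(n)$. Here membership in $K$ is expressed using $N$ atoms, and positive parts by auxiliary variables. The boundary point $(\rho,\eta(\rho))$ is therefore a zero of a nonzero integer polynomial whose degree and bit length are at most $U=2^{\mathrm{poly}(n)}$.

After removing a power of $\eta$, this polynomial is $Q_0(\rho)+\eta Q_1(\rho,\eta)$ with $Q_0\ne0$. For $\rho\le\rho_0=2^{-U-2}$ we have $|Q_0(\rho)|\ge\rho^U/2$ and $|Q_1|\le(U+1)^22^U$. Thus $\eta(\rho)\ge\rho^{O(U)}$ in this range. For larger $\rho$ we have $\eta(\rho)\ge\eta(\rho_0)\ge\rho^{O(U^2)}$. $\square$

We take $\Lambda$ large enough to serve all smaller numbers of nodes as well.

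Let $\bar d\in\operatorname{int}K$. For $1\le p\le q\le m$, the *window* $[p,q]$ is the moment problem for $B_{2p-1},\dots,B_{2q}$ with the corresponding entries of $\bar d$. These entries lie in the interior of the cone of the window. So the window has a rule $R[p,q]$, whose atoms we number $x_p,\dots,x_q$. Empty windows have empty rules.

For $p\le j<q$, we say that $R[p,q]$ has a *forward break* at $j$ if $x_{j+1}\ge t_{2j+k}$. The later atoms then contribute nothing to the moments of index at most $2j$. By uniqueness, the atoms $p,\dots,j$, with their weights, form $R[p,j]$. Similarly, there is a *backward break* at $j$ if $x_j\le t_{2j+1}$, and then the atoms $j+1,\dots,q$ form $R[j+1,q]$.

Let $i$ be the last forward break, or $p-1$ if there is none. Let $j$ be the first backward break, or $q$ if there is none. If $j\le i$, then $R[p,i]$ and $R[j+1,q]$ together contain all atoms of $R[p,q]$. If $i<j$, there is no break of either kind between the remaining atoms $i+1,\dots,j$. They therefore form an unbroken rule for the data left after subtracting the contributions of $R[p,i]$ and $R[j+1,q]$, and they satisfy (7) even without the terms $h/8$.

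The pair $(i,j)$ is unknown, so we try all pairs.

**ALGORITHM 4.5.** Treat the windows $[p,q]$ in order of increasing length, storing one rule for each.

(S.1) For each pair $p-1\le i<q$, $p\le j\le q$, begin a candidate as follows. Take the atoms $p,\dots,i$ from the rule stored for $[p,i]$. Take the atoms of index greater than $\max\{i,j\}$ from the rule stored for $[j+1,q]$.

(S.2) If $i<j$, subtract the contributions of these atoms from $\bar d_{2i+1},\dots,\bar d_{2j}$. Apply the procedure of Proposition 4.3 to the remainder. Complete the candidate by the classical Gaussian quadrature, with $j-i$ atoms, of the computed power moments. Discard the candidate if a step is undefined or the operation bound of the proposition is exceeded.

(S.3) Among the candidates that are rules, store one with the least residual on the window. If there is none, stop with failure.

*Proof of Theorem 1.1.* We may assume that $y\ne0$. Rescale the nodes so that they lie in $[0,1/2]$, which halves $h$. If $N$ is odd, append the node $t_n+h$ and the moment $d_{N+1}=C\|d\|$. This does not affect solvability: a solution on $I$ has mass at most a moderate multiple of $\|d\|$, and an additional atom at $t_n$ supplies the rest of the new moment. So let $N=2m$. Scale $y$ to have norm $1/C$, with $C$ so large that $\|d\|\le1$.

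Put

$$\alpha=\tfrac12(\varepsilon/C_3)^\Lambda,\qquad\bar d=d+\alpha\mathbf 1.$$

Here $C_3\ge8/h$ is a sufficiently large moderate constant. In particular, it bounds the Lipschitz constants of the moment maps near rules whose moments are at most $3$. Define

$$\delta_m=\alpha^\Lambda/C_3,\qquad\beta_s=\delta_s^\Lambda,\qquad\delta_{s-1}=\beta_s^{3\Lambda+1}.$$

Run Algorithm 4.5, using accuracy $\beta_s^{3\Lambda}$ in (S.2) for windows with $s$ atoms. All tolerances can be computed by repeated squaring, and

$$\log\log(1/\delta_0)=O(m\log\Lambda+\log\log(C_3/\varepsilon)).$$

There are $O(m^4)$ candidates, so the operation count is as asserted.

Suppose that $d\in K$. By Lemma 4.4(a), all the rules $R[p,q]$ are $\alpha^\Lambda$-separated, and so are their blocks of consecutive atoms. We prove by induction on $s$ that the rule stored for a window with $s$ atoms is within $\delta_s$ of the true rule.

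Write $\beta=\beta_s$, and consider the candidate for the correct pair $(i,j)$. The atoms and weights taken in (S.1) have errors at most $\delta_{s-1}$. If $i<j$, the remainder formed in (S.2) has error at most $C_3\delta_{s-1}\le\beta^{3\Lambda}$, and its norm is at most $3$. By Lemma 4.4(b), it is the moment vector of a rule within $\beta^3$ of the true block.

That rule is unbroken and $\beta^3$-separated, so Proposition 4.3 applies. By the second part of Lemma 4.4(b), the computed quadrature is within $\beta^3$ of it. In either case, the candidate is within $2\beta^3\le\beta^2$ of $R[p,q]$. It is therefore a rule, and its residual is at most $C_3\beta^2\le\beta$.

The selected candidate also has residual at most $\beta=\delta_s^\Lambda$. By Lemma 4.4(b) and uniqueness, it is within $\delta_s$ of $R[p,q]$. This completes the induction.

In particular, if $d\in K$, the moments of the rule $\mu$ stored for $[1,m]$ are within $\alpha+C_3\delta_m\le2\alpha$ of $d$. If this inequality fails, or the algorithm stops with failure, we report correctly that $d\notin K$. Otherwise we return

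$$g(x)=p(x)+\int(x-t)_+^{k-1}d\mu(t),$$

with $p$ chosen so that $g$ matches $y_1,\dots,y_k$. Its errors at the other nodes are at most $C\alpha$. If $d\in K$, Lemma 4.4(c) shows that $g$ is uniformly within $C\varepsilon/C_3$ of the exact interpolant defined by $\mu_d$. Both bounds are at most $\varepsilon\|y\|$ for sufficiently large $C_3$. $\square$

## 5. Exact decision for rational data

It remains to remove the extraction of roots. The following simulation extends a familiar one for square roots [21, 1]. It uses Renegar's theorem [20]: if a polynomial of degree $\nu$ has all its zeros in $|z|\le R$, they can be approximated to within $\eta$ in $\mathrm{poly}(\nu,\log\log(4+R/\eta))$ arithmetic operations and comparisons.

**LEMMA 5.1.** *A computation with at most $S$ operations, including root extractions, on rational input of bit length $L$ can be simulated with $\mathrm{poly}(S,L)$ rational arithmetic operations and comparisons, in such a way that all its comparisons have the same outcomes.*

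*Proof.* All computed numbers lie in a number field of degree at most $S^S$. We use the standard inequalities for the absolute logarithmic height [3, Chapter 1]. If the numbers computed so far have height at most $\mathfrak h$, the result of an arithmetic operation has height at most $2\mathfrak h+\log2$. A zero of a polynomial with such coefficients has height at most $(S+1)\mathfrak h+\log2$.

By Liouville's inequality, there is $U=2^{\mathrm{poly}(S,L)}$ such that every nonzero computed number has modulus in $[2^{-U},2^U]$. The same holds for nonzero differences of computed numbers, and for nonzero differences of complex zeros of any polynomial whose roots are extracted.

Carry out the computation with rational approximations, using [20] for the roots. By (F4), one step turns an error $\eta$ into an error at most $2^{O(SU)}\eta^{1/S}$. If roots are computed to accuracy $2^{-2^{s}}$, for a suitable $s=\mathrm{poly}(S,L)$, all errors stay below $2^{-U-4}$.

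The approximations then determine all signs, including zero signs, and hence the degrees of all polynomials. They also determine which zeros coincide and which are real, since a nonreal zero differs from its conjugate by at least $2^{-U}$. $\square$

*Proof of Theorem 1.2.* The value vectors that admit a $k$-convex interpolant form a closed cone $Y$. Let $y\ne0$. The number $\operatorname{dist}_\infty(y,Y)/\|y\|$ is defined by a formula to which (F2) applies with $s=\mathrm{poly}(L)$. It is therefore a zero of a nonzero integer polynomial of bit length $2^{\mathrm{poly}(L)}$. By Cauchy's bound, it is either zero or greater than

$$\varepsilon=2^{-2^{q(L)}}$$

for a fixed polynomial $q$. Compute this $\varepsilon$ by $q(L)$ squarings and run the algorithm of Theorem 1.1. It returns a spline if and only if $y\in Y$. Since $n$ and $\log(1/h)$ are $O(L)$, it uses $\mathrm{poly}(L)$ operations. Lemma 5.1 removes the root extractions. $\square$

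*Remark 5.2.* By [1], Theorem 1.2 places the decision problem in $\mathrm P^{\mathrm{PosSLP}}$, and hence in the counting hierarchy. Here PosSLP is the problem of deciding whether an integer given by a straight-line program is positive. The intermediate rational numbers may have exponentially many digits, so we do not settle whether the problem is solvable in polynomial time on a Turing machine.

*Remark 5.3.* The interpolant approximated in Theorem 1.1 is the one given by the weak rule. It is not the interpolant of least $L^2$ norm of $f^{(k)}$ studied in [13, 9, 7], which need not exist for data on the boundary of $K$. Our polynomial bounds depend on $k$ and have not been optimized, and the method has not been tested numerically.
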